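# When Local Scores Control Tree Size in Cut Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Basu showed that accurate imitation of standard local scores can give exponentially large branch-and-cut trees, and asked when local supervision does control tree size. We answer this question for cut selection in 0–1 mixed-integer programs with $n$ variables. Suppose that branching follows a plan that does not react to the selected cuts. If some $k$ out of $M$ candidate cuts give a tree with at most $S$ nodes, then, given $k$ and $S$, a randomized rule that counts violations at tree nodes finds $O(kn\log^2M/\varepsilon)$ cuts that give at most $(1+\varepsilon)S$ nodes. Its expected running time is polynomial in the input length and $S$. Under the same condition on branching, repeated training on a local classification label yields an ensemble of cut policies that competes with every policy in the class, after that policy's cuts are slightly weakened. The training error enters this bound linearly. We also show that the larger budget and a restriction on branching are both needed, unless $\mathrm{NP}=\mathrm{RP}$. The factor $n$ cannot be lowered to $n^{1-\varepsilon}$ times a polylogarithm of the input length. If branching is optimized together with the cuts, no factor polynomial in $n$ suffices. Under strong branching, no budget suffices.

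## 1 Introduction

A branch-and-cut solver for mixed-integer linear programs (MILPs) can generate many more cutting planes than it can afford to keep. It therefore selects a subset, in the hope of obtaining a small search tree. Testing a subset means building its tree, and a pool of $M$ cuts has about $M^k$ subsets of size $k$. Solvers avoid this search by ranking cuts with scores computed from one linear programming (LP) relaxation, such as efficacy or objective parallelism [1]. Little is known about how such scores relate to tree size [12].

### 1.1 Local supervision for cut selection

Learned cut selectors usually replace these scores by a model trained on another local signal, such as the improvement of the LP bound [21, 25]. Cheng and Basu [9] exposed two weaknesses of this approach. The signal can prefer cuts whose tree is exponentially larger than necessary. Moreover, tiny changes in cuts, branching scores or tie-breaking can change the tree exponentially. They left open the problem of finding conditions under which local supervision controls tree size. For cuts, we study it in the following form:

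*Is there a local signal whose approximate maximization gives a tree almost as small as that of the best $k$ cuts, on every instance?*

Such signals exist, provided that branching does not react to the selected cuts and that the budget may grow by a factor of roughly the dimension. The signal is ordinary violation, measured at points drawn from the whole tree. If our tree is much larger than the tree of a cut set $K$, then $K$ prunes most of our nodes. Some cut of $K$ must therefore be violated at many of them. The work lies in bounding how many cuts are selected before this signal disappears.

### 1.2 Our contributions

Call the ratio between the number of selected cuts and $k$ the *overhead*. Table 1 lists the overhead that efficient selection requires under three kinds of branching.

**Table 1.** Competing with the best $k$ of $M$ cuts. Here $n$ is the number of variables and $L$ is the input length. The negative results assume $\mathrm{NP}\ne\mathrm{RP}$ and hold even if a polynomially larger tree is accepted.

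| Branching | Overhead | Result |
|---|---|---|
| Fixed plan | $O(n\log^2M/\varepsilon)$ gives a factor $1+\varepsilon$ in tree size | Corollary 3.2 |
| Fixed plan | $n^{1-\varepsilon}\operatorname{polylog}L$ does not suffice | Theorem 4.1 |
| Optimal for the selected cuts | $\operatorname{poly}(n,\log L)$ does not suffice | Theorem 4.2 |
| Strong branching with the selected cuts | no overhead suffices | Theorem 4.3 |

For *selection*, we give an online rule that uses only the LP solutions that the solver computes anyway (Theorem 3.1). It needs no expert and no structural assumption on the instance. With fixed plans, it also competes with the best $k$ cut generators on an arbitrary sequence of instances.

For *learning*, we reduce tree size minimization under fixed plans to a sequence of classification problems (Theorem 3.5). The label asks whether a policy cuts off a random point of a random node. The class of policies is arbitrary, and the guarantee tolerates score errors, arbitrary tie-breaking, wrong decisions and perturbed right-hand sides. The comparison is with slightly weakened cuts, and the number of rounds depends only logarithmically on the weakening.

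For *limits*, Theorem 4.1 shows that the exponent of $n$ in our overhead is optimal. Theorems 4.2 and 4.3 show that the guarantee does not extend to optimal branching or to strong branching. In particular, the failure of LP bound improvement under strong branching [9, Theorem 3.1] is shared by every efficient selection rule.

**Organization.** Section 1.3 discusses earlier work, and Section 2 fixes the model. Sections 3 and 4 state the guarantees and the lower bounds. Section 5 contains the proofs, and Section 6 discusses consequences.

### 1.3 Related work

**Scoring and learning cuts.** Alternatives to efficacy at one LP optimum include distances measured at analytic centers or at several optima [26], and the volume that a cut removes [7]. Balcan et al. [6] bound the number of instances needed to tune cut parameters for tree size, which leaves the tuning problem itself to be solved. Sharma [24] proves hardness results for configuration problems in integer programming. We know of no earlier efficient cut selection rule with a tree size guarantee relative to the best $k$ cuts on general instances.

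**Cuts and tree size.** Adding a cut can enlarge the tree of strong branching exponentially [23], and branching on a variable that is integral in the LP solution can shrink a tree [11]. The size of the smallest tree is hard to approximate [16]. The trade-off between cutting and branching has been analyzed in abstract models with prescribed bound improvements [17, 19]. Our results concern actual LP relaxations.

**Covering and reweighting.** The techniques behind Theorem 3.1 come from geometric covering. Reweighting violated constraints is due to Clarkson [10], and Brönnimann and Goodrich [8] combined it with $\varepsilon$-nets [18] to approximate set cover. Selecting a set with probability proportional to its increase in weight is the randomized form of the online set cover method of Alon et al. [2]. These methods cover elements that must all be covered. Here the nodes worth pruning are unknown, and the tree without cuts may be exponentially larger than our running time. The training procedure of Theorem 3.5 borrows from boosting [14] and from data collection under the learner's own policy [22]. Theorems 4.1 and 4.2 combine the list form of label cover [20] with the polynomials behind neighborly polytopes [15]. Pruning a single node with few cuts is a minimum infeasible subsystem problem, which was already known to be hard to approximate [3].

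## 2 Preliminaries

This section defines the trees, the cuts and the selection problem.

### 2.1 Branch-and-Bound Trees

An instance $I$ is a feasible 0–1 MILP
$$\max\{c^\top x: x\in P,\ x_1,\dots,x_{n_1}\in\{0,1\}\},$$
where $P\subseteq[0,1]^{n_1}\times\mathbb R^{n-n_1}$ is a rational polytope. A *node* $N$ is a partial assignment to the binary variables, and $P_N$ is the corresponding face of $P$. For a set $\mathcal C$ of inequalities, $z(N;\mathcal C)$ is the maximum of $c^\top x$ over the points of $P_N$ that satisfy $\mathcal C$. It is $-\infty$ if there are none.

Each instance has a *cutoff* $\gamma\ge\mathrm{OPT}(I)$, and a node is pruned when its LP value is at most $\gamma$. The choice $\gamma=\mathrm{OPT}(I)$ corresponds to an optimal incumbent. A larger cutoff models a gap tolerance. A node that fixes all binary variables is always pruned.

**Definition 2.1 (Branching plan).** A *plan* $\sigma$ assigns an unfixed binary variable to every node that has one. It may depend on the instance, but not on the selected cuts. We write $\mathcal T_\sigma(I;\mathcal C)$ for the tree obtained by adding $\mathcal C$ at the root and branching according to $\sigma$.

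Examples are a priority order, a learned policy that reads the instance and the fixings, and strong branching evaluated without the selected cuts. The recorded decisions of any completed run also extend to a plan. Unlike the rules in [9], a plan may branch on a variable that is integral in the current LP solution.

Call a node a *$\sigma$-node* if it is reached by following $\sigma$ without pruning. LP values do not increase along a path, so the internal nodes of $\mathcal T_\sigma(I;\mathcal C)$ are
$$\mathcal U_\sigma(I;\mathcal C)=\{\sigma\text{-nodes }N: z(N;\mathcal C)>\gamma\},\qquad |\mathcal T_\sigma(I;\mathcal C)|=2|\mathcal U_\sigma(I;\mathcal C)|+1. \tag{1}$$

### 2.2 Cuts and Local Signals

A *cut* is an inequality $\alpha^\top x\le\alpha_0$, with $\alpha\neq0$, that holds for all feasible solutions. Its *efficacy* at a point $x$ is $(\alpha^\top x-\alpha_0)/\|\alpha\|_2$. For $\delta\ge0$, the set $\mathcal C^\delta$ is obtained from $\mathcal C$ by replacing each right-hand side $\alpha_0$ by $\alpha_0+\delta\|\alpha\|_2$.

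A *cut policy* maps each instance to a finite set of cuts. It could keep the highest ranked cuts under a learned score, or run several rounds of separation. A *generator* is a policy that returns one cut, for example the Chvátal–Gomory cut of a pure integer program for a fixed multiplier vector. For a set $K$ of policies, $K(I)$ is the union of their outputs. On a single instance, $M$ generators are simply a *pool* of $M$ cuts.

### 2.3 Tree Size Metrics and Selectors

Besides $|\mathcal T_\sigma|$ we use two metrics in which branching reacts to the cuts. The first is
$$|\mathcal T^*(I;\mathcal C)|=\min_\sigma|\mathcal T_\sigma(I;\mathcal C)|.$$
The second is the size $|\mathcal T_{\rm SB}(I;\mathcal C)|$ of the strong branching tree. Strong branching selects a fractional variable maximizing $\max(\Delta^{(0)},\eta)\max(\Delta^{(1)},\eta)$. Here $\eta>0$ is a constant, and $\Delta^{(0)},\Delta^{(1)}$ are the decreases of $z(\cdot\,;\mathcal C)$ in the two children.

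**Definition 2.2 (Selector).** Fix one of the three metrics. A *selector* receives an instance $I$, a pool $\Pi$ and integers $k,S\ge1$. It is promised that some $K\subseteq\Pi$ with $|K|\le k$ has tree size at most $S$, and it returns a set $\mathcal C\subseteq\Pi$. It has *overhead* $\rho$ if $|\mathcal C|\le\rho k$. It is *efficient* if its expected running time is polynomial in $S$ and the encoding length $L$ of $(I,\Pi)$.

**Standing assumptions.** Tree size counts all nodes, $M\ge2$, and $\log$ has base 2. Running time bounds assume that the plan can be evaluated in polynomial time. In the lower bounds the cutoff is $\gamma=\mathrm{OPT}(I)=0$, and a selector may fail with probability $1/3$. Functions under expectations are assumed measurable.

## 3 Local Scores with Tree Size Guarantees

We give two signals. The first yields an efficient algorithm for finitely many generators. The second is a training label for an arbitrary class of policies.

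### 3.1 Counting Violations

Fix $M$ generators and an integer $\tau\ge\log M$. The solver processes instances $I_1,\dots,I_r$ in turn. Each generator $a$ has a counter $s(a)$, initially zero, and a weight
$$w(a)=M^{s(a)/\tau-1}.$$
Counters carry over from one instance to the next. To *activate* a generator means to add its cut globally to the current instance. The *counting rule* is as follows.

1. At the start of an instance, activate each generator $a$ with probability $w(a)$.
2. Whenever the solver branches, let $x$ be the optimal solution of the node LP with all active cuts. For each generator $a$ whose cut is violated by $x$, increase $s(a)$ by one and activate $a$ with probability equal to the resulting increase of $w(a)$. If $s(a)$ has reached $\tau$, activate $a$ in any case.

All coins are fresh. We call each execution of item 2 a *step*.

**Theorem 3.1 (Counting violations controls tree size).** Let $I_1,\dots,I_r$ be any instances with at most $n$ variables, and put $d=\ln\bigl(1+r(M+1)^n\bigr)$. Run the counting rule with any branching rule and any node selection rule.

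1. Suppose that the solver has branched only on nodes whose LP value exceeds the cutoff, and let $\mathcal T_1,\dots,\mathcal T_r$ be the trees built so far. For every set $K$ of generators and all plans $\sigma_i$ that agree with the branching decisions made,
$$\sum_i|\mathcal T_i|\le\sum_i|\mathcal T_{\sigma_i}(I_i;K(I_i))|+2\tau|K|.$$
2. For all $i$ and $t$, the expected number of cuts added to $I_i$ before step $t+1$ of the whole run is at most
$$2+\frac{2td\log M}{\tau}.$$

The proof appears in Section 5.1.1.

For a rule such as strong branching, item 1 is a statement in hindsight: no small cut set could have pruned much of the trees that were actually built. When the plans are fixed in advance, it compares two separate runs. Suppose that some $k$ generators give total size $S$, let $\varepsilon\in(0,1]$, and suppose that $\tau=\lfloor\varepsilon S/2k\rfloor\ge\log M$. Then the counting rule uses at most $(1+\varepsilon)S$ nodes in total, and $O(kd\log M/\varepsilon)$ cuts per instance in expectation.

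For a single instance we obtain a set of root cuts. The cutoff need not be known.

**Corollary 3.2 (Root cut selection).** For every plan $\sigma$ and every $\varepsilon\in(0,1]$, there is an efficient selector for $|\mathcal T_\sigma|$ whose output always satisfies
$$|\mathcal C|\le\frac{36\,kn\log^2M}{\varepsilon}\qquad\text{and}\qquad|\mathcal T_\sigma(I;\mathcal C)|\le(1+\varepsilon)S.$$

The proof appears in Section 5.1.2. If the cutoff is known, one can try $S=1,2,\dots$ until the second inequality holds. The result is within a factor $1+\varepsilon$ of $\min_{|K|\le k}|\mathcal T_\sigma(I;K)|$.

**Remark 3.3.** The corollary is informative when the pool is larger than the enlarged budget. In that regime, extra budget does not rescue ranking by root LP bound improvement. Take the instance of [9, Theorem 3.1], which has $m$ blocks and optimum $6m$, and branch on its $y$ variables first. Let the pool consist of its set $\mathcal C_1$ and $\rho$ slightly weakened copies of each cut in its set $\mathcal C_2$. The $\rho m$ cuts with the largest bound improvement are the copies. With them, every node of depth $j\le m/2$ has value at least $\frac{28}{5}j+\frac{27}{4}(m-j)>6m$, so the tree is exponential for every $\rho$. Since $\mathcal C_1$ gives $2m+1$ nodes, Corollary 3.2 finds $O(m^2\log^2(\rho m))$ cuts that give at most $4m+2$ nodes.

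### 3.2 Learning from Local Labels

Let $\mathcal D$ be a distribution over instances, each with a plan $\sigma$ and a cutoff $\gamma$. Assume that every instance has at most $n$ variables and that $P$ has Euclidean diameter at most $D$. Let $\mathcal H$ be any class of cut policies, and fix $\delta\in(0,D]$.

**Definition 3.4 (Local accuracy).** Given a finite set $H\subseteq\mathcal H$, draw an example as follows. Draw $I$ from $\mathcal D$, draw $N$ uniformly from $\mathcal U_\sigma(I;H(I)^\delta)$, and draw $x$ uniformly from
$$R_H(N)=\{x\in P_N: c^\top x>\gamma,\ x\text{ satisfies }H(I)^{2\delta}\}.$$
Uniformity refers to volume in the affine hull. A policy $h$ *succeeds* if some cut in $h(I)$ has efficacy greater than $2\delta$ at $x$. If the tree has no internal node, no policy succeeds. We write $\operatorname{acc}_H(h)$ for the probability of success.

Once an example is drawn, testing the cuts of a policy on it takes only inner products. Training proceeds in rounds. We start with $H_0=\emptyset$. In round $t$ the learner returns a policy $h_t$, and we set $H_{t+1}=H_t\cup\{h_t\}$. For $\mu\in(0,1]$ and $\beta\ge0$, the round is *$(\mu,\beta)$-accurate* if
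$$\operatorname{acc}_{H_t}(h_t)\ge\mu\sup_{h\in\mathcal H}\operatorname{acc}_{H_t}(h)-\beta.$$
Put
$$\Lambda=\Bigl(1+n\ln\frac D\delta\Bigr)\,\mathbb E_{I\sim\mathcal D}\ln|\mathcal T_\sigma(I;\emptyset)|.$$
The last factor is at most $n+1$.

**Theorem 3.5 (Local accuracy controls tree size).** Suppose that at least $J\geq 1$ rounds are $(\mu,\beta)$-accurate. The other rounds may be arbitrary. Then the final set $H$ satisfies, for every $K\subseteq\mathcal H$ with $|K|\le k$,
$$\mathbb E_{I\sim\mathcal D}\left[\left(1-\frac{|\mathcal T_\sigma(I;K(I)^{2\delta})|}{|\mathcal T_\sigma(I;H(I)^{\delta})|}\right)_+\right]\le\frac k\mu\left(\beta+\frac\Lambda J\right).$$

The proof appears in Section 5.1.3.

The left side is the expected fraction of our tree size that $K$ would save. Taking $k=1$ compares the ensemble with the best single policy, which may itself return many cuts. The error $\beta$ is multiplied by neither the depth nor the size of the tree. By Markov's inequality, a bound of $\xi$ means that our tree is within a factor $1/(1-\varepsilon)$ of the competing tree on all but a fraction $\xi/\varepsilon$ of the instances.

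On one instance, the theorem describes an ordinary argmax policy.

**Corollary 3.6 (A stable greedy score).** Fix an instance, a plan, a pool and $\varepsilon\in(0,1)$. Repeatedly add a cut that maximizes an estimate of $\operatorname{acc}_{\mathcal C}(\cdot)$, where $\mathcal C$ is the current selection. Suppose that all estimates have error at most $\varepsilon/(4k)$. After $\lceil2k\Lambda/\varepsilon\rceil$ selections,
$$|\mathcal T_\sigma(I;\mathcal C^\delta)|\le\frac1{1-\varepsilon}\min_{|K|\le k}|\mathcal T_\sigma(I;K^{2\delta})|.$$
This holds for every tie-breaking rule, and also if arbitrary cuts of the pool are added between the selections.

**Remark 3.7.** The guarantee holds even after our own cuts are weakened by $\delta$. Such a guarantee cannot be stated against exact cuts, by [9, Theorem 3.3]. Regarding samples, suppose that the success indicators of $\mathcal H$ have VC dimension $v$. By uniform convergence [4], maximizing empirical accuracy on $O((v+\log(J/\zeta))/\beta^2)$ fresh examples per round makes $J$ rounds $(1,\beta)$-accurate with probability $1-\zeta$. Theorem 3.5 makes no claim about running time. Drawing examples may require building the current trees of the training instances, and the classification problem may be hard for a given class.

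## 4 Limits of Efficient Cut Selection

The guarantees above use more cuts than the competitor and hold the branching fixed. We examine these two concessions in turn.

### 4.1 The Cost in Cuts

**Theorem 4.1 (Nearly linear overhead is necessary).** Fix constants $\varepsilon\in(0,1)$ and $C\ge1$, and let $\sigma$ branch on the variables in index order. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient selector for $|\mathcal T_\sigma|$ has overhead $n^{1-\varepsilon}(\log L)^C$ and guarantees $|\mathcal T^*(I;\mathcal C)|\le S^C$.

The output is judged here with optimal branching, which only helps the selector. The construction and proof appear in Sections 5.2.1 and 5.2.2. The idea is to let each cut force a polynomial to vanish at one point. Two well chosen cuts prune a node. A polynomial of degree $\Theta(n)$, however, can absorb $\Theta(n)$ badly chosen cuts.

### 4.2 Branching That Reacts to the Cuts

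If the competitor may adapt its branching to its cuts, a polynomial overhead is no longer enough.

**Theorem 4.2 (Optimal branching).** Fix a constant $C\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient selector for $|\mathcal T^*|$ has overhead $(n\log L)^C$ and guarantees $|\mathcal T^*(I;\mathcal C)|\le S^C$.

The proof appears in Section 5.2.2. In both theorems, the hard instances have $n$ polylogarithmic in $L$.

Under optimal branching, selecting the entire pool always gives a smallest tree. Under strong branching even this fails.

**Theorem 4.3 (Strong branching).** Given an instance and a pool $\Pi$, it is NP-hard to distinguish between the following cases.

1. Some $K\subseteq\Pi$ has $|\mathcal T_{\rm SB}(I;K)|=7$.
2. Every $\mathcal C\subseteq\Pi$ has $|\mathcal T_{\rm SB}(I;\mathcal C)|\ge2^{n/15}$.

This holds for every tie-breaking rule. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient selector for $|\mathcal T_{\rm SB}|$, with any overhead, guarantees fewer than $2^{n/15}$ nodes when $S=7$.

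The construction and proof appear in Section 5.2.3.

## 5 Proofs of the Main Results

### 5.1 Proofs for the Local Scores

#### 5.1.1 Proof of Theorem 3.1

*Item 1.* A generator whose counter reaches $\tau$ is activated at once. Its weight is then 1, so it is also active on all later instances. Its cuts are never violated again. Hence counters never exceed $\tau$, and weights never exceed 1.

It follows that at most $\tau|K|$ steps have an LP solution that violates a cut of $K$. Consider any other step, made at a node $N$ of $I_i$. Its LP solution lies in $P_N$, satisfies $K(I_i)$, and has value above the cutoff. By (1), $N\in\mathcal U_{\sigma_i}(I_i;K(I_i))$. The number of steps is therefore at most
$$\sum_i|\mathcal U_{\sigma_i}(I_i;K(I_i))|+\tau|K|.$$
Each step creates two nodes, and item 1 follows.

*Item 2.* Call a set $V$ of generators a *pattern* of $I_i$ if some point violates exactly the cuts that $V$ generates on $I_i$. We first count patterns. Choose one point for each pattern, and increase all right-hand sides by a sufficiently small amount. The chosen points keep their patterns and now lie in distinct open cells of an arrangement of $M$ hyperplanes. So $I_i$ has at most $\sum_{j\le n}\binom Mj\le(M+1)^n$ patterns.

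For a pattern $V$ of $I_i$, define a process $Y_{i,V}$ that starts at 1. Whenever a coin with success probability $p$ is tossed for a member of $V$ on instance $I_i$, multiply $Y_{i,V}$ by $0$ on success and by $e^p$ on failure. Since $(1-p)e^p\le1$, this is a nonnegative supermartingale. At most $M(r+j)$ coins are tossed before step $j$. By optional stopping, $\mathbb E\,Y_{i,V}\le1$ just before step $j$, or at the end of the run if there is no such step.

Let $V_j$ be the set of generators violated in step $j$, and let $X_j$ be their total weight just before that step. Put $X_j=0$ if there is no step $j$. Suppose that the step belongs to $I_i$. No member of $V_j$ is active, so all coins tossed for these members on $I_i$ have failed. The probabilities of the coins tossed for a generator on $I_i$ sum to its current weight. Hence $Y_{i,V_j}=e^{X_j}$. In all cases,
$$e^{X_j}\le1+\sum_{i,V}Y_{i,V}.$$
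Taking expectations and applying Jensen's inequality gives $\mathbb E X_j\le d$.

Let $W_t$ be the total weight after $t$ steps, or at the end of the run if it is shorter. We have $W_0=1$. Step $j$ increases the total weight by $(M^{1/\tau}-1)X_j$. Since $2^x-1\le x$ on $[0,1]$,
$$\mathbb E\,W_t\le1+\frac{td\log M}{\tau}.$$
The coins tossed on $I_i$ before step $t+1$ have total probability at most $W_t$, so they activate at most $\mathbb E\,W_t$ generators in expectation. Every other activated generator has weight 1, so there are at most $W_t$ of those. This proves item 2. ∎

#### 5.1.2 Proof of Corollary 3.2

Put $\tau=\lfloor\varepsilon S/2k\rfloor$ and $u=\lfloor(S-1)/2\rfloor$. Tree sizes are odd, so the promised set $K$ has $|\mathcal T_\sigma(I;K)|\le2u+1$.

*Case 1: $\tau\ge\log M$.* Run the counting rule with the plan $\sigma$ for $t=u+k\tau$ steps. In each step, branch on a leaf with the largest LP value under the active cuts. Stop early if that leaf is infeasible or fixes all binary variables. Let $\mathcal C$ be the set of active cuts at the end.

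We claim that every leaf $N$ then has $z(N;\mathcal C)\le\gamma$. This is clear after an early stop. Otherwise, suppose that some leaf has value above $\gamma$, and perform one more step. The largest leaf value never increases, so all $t+1$ steps were made at nodes with value above $\gamma$. Item 1 of Theorem 3.1 gives
$$2(t+1)+1\le2u+1+2k\tau=2t+1,$$
a contradiction. Thus $\mathcal T_\sigma(I;\mathcal C)$ is contained in the tree that was built, and it has at most $2t+1\le(1+\varepsilon)S$ nodes.

We have $t\le S$, $\tau\ge\varepsilon S/4k$, and $d\le2n\log M$ for $r=1$. Item 2 gives
$$\mathbb E|\mathcal C|\le2+\frac{16kn\log^2M}{\varepsilon}\le\frac{18kn\log^2M}{\varepsilon}.$$
Repeat the run until $|\mathcal C|$ is at most twice this bound. The expected number of runs is at most two, and each run solves $O(S^2)$ LPs.

*Case 2: $\tau<\log M$.* Then $S<4k\log M/\varepsilon$. Add the entire pool and perform up to $u$ branchings in the same manner. Every node with value above $\gamma$ belongs to $\mathcal U_\sigma(I;K)$, which has at most $u$ elements. As before, all leaves end with value at most $\gamma$.

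For each leaf, a basic dual solution or a basic Farkas certificate identifies at most $n+1$ cuts that preserve its LP value. Let $\mathcal C$ be the union of these sets. Then $|\mathcal T_\sigma(I;\mathcal C)|\le S$ and $|\mathcal C|\le(n+1)S\le8kn\log M/\varepsilon$. ∎

#### 5.1.3 Proofs of Theorem 3.5 and Corollary 3.6

Fix an instance $I$. Write $\mathcal U_t=\mathcal U_\sigma(I;H_t(I)^\delta)$, $u_t=|\mathcal U_t|$ and $R_t(N)=R_{H_t}(N)$. By (1), the sets $\mathcal U_t$ decrease with $t$. Let $A_t(h)$ be the success probability of $h$ in round $t$, conditional on $I$. We bound the total accuracy of the learner from above and the accuracy of $K$ from below.

*An internal node keeps some volume.* Let $N\in\mathcal U_t$, and measure volume in the affine hull of the convex set $R_0(N)$. There is a point $x^0\in R_0(N)$ that satisfies $H_t(I)^\delta$. The set
$$x^0+\frac\delta D\bigl(R_0(N)-x^0\bigr)$$
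lies in $R_0(N)$ and within distance $\delta$ of $x^0$. It therefore satisfies $H_t(I)^{2\delta}$, and
$$\operatorname{vol}R_t(N)\ge(\delta/D)^n\operatorname{vol}R_0(N)>0. \tag{2}$$

*Total accuracy is bounded.* For $N\in\mathcal U_t$, let $q_t(N)$ be the fraction of $R_t(N)$ on which $h_t$ succeeds. This is exactly the part removed in round $t$, so
$$\operatorname{vol}R_{t+1}(N)=(1-q_t(N))\operatorname{vol}R_t(N).$$
For $N\in\mathcal U_0$, let $e(N)$ be the last round $t$ with $N\in\mathcal U_t$. By (2) and the inequality $q\le-\ln(1-q)$, the terms with $t<e(N)$ sum to at most $n\ln(D/\delta)$. Hence
$$\sum_{t\le e(N)}q_t(N)\le1+n\ln(D/\delta).$$

Order $\mathcal U_0$ by nonincreasing $e(N)$. If $N$ is the $j$th node and $t\le e(N)$, then $u_t\ge j$. Therefore
$$\sum_tA_t(h_t)=\sum_{N\in\mathcal U_0}\sum_{t\le e(N)}\frac{q_t(N)}{u_t}\le\Bigl(1+n\ln\frac D\delta\Bigr)\sum_{j=1}^{u_0}\frac1j.$$
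Since $\frac1j\le\ln\frac{2j+1}{2j-1}$, the harmonic sum is at most $\ln(2u_0+1)=\ln|\mathcal T_\sigma(I;\emptyset)|$. Taking expectations over $I$ gives
$$\sum_t\operatorname{acc}_{H_t}(h_t)\le\Lambda. \tag{3}$$

*A better cut set has high accuracy.* Let $\mathcal U^K=\mathcal U_\sigma(I;K(I)^{2\delta})$ and $u^K=|\mathcal U^K|$. If $N\in\mathcal U_t\setminus\mathcal U^K$, then every point of $R_0(N)$ violates $K(I)^{2\delta}$. So some member of $K$ succeeds at every point of $R_t(N)$. For $u_t>0$ this gives
$$\sum_{h\in K}A_t(h)\ge\Bigl(1-\frac{u^K}{u_t}\Bigr)_+\ge\Bigl(1-\frac{2u^K+1}{2u_t+1}\Bigr)_+\ge\left(1-\frac{|\mathcal T_\sigma(I;K(I)^{2\delta})|}{|\mathcal T_\sigma(I;H(I)^\delta)|}\right)_+.$$
For $u_t=0$, the first and last expressions are both zero.

Let $G$ be the left side of the inequality in the theorem. Taking expectations shows that $\sup_h\operatorname{acc}_{H_t}(h)\ge G/k$ in every round. Each accurate round therefore contributes at least $\mu G/k-\beta$ to (3), and the other rounds contribute nonnegative amounts. Thus $J(\mu G/k-\beta)\le\Lambda$, which proves the theorem.

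For the corollary, let $\mathcal D$ be concentrated on the given instance, and let $\mathcal H$ be the pool. If $\Lambda=0$, the tree has one node and there is nothing to prove. Otherwise each selection is $(1,\varepsilon/2k)$-accurate and $k\Lambda/J\le\varepsilon/2$. Hence $G\le\varepsilon$. ∎

### 5.2 Proofs for the Lower Bounds

#### 5.2.1 Setup and the Instance Family

A *label cover* instance is a bipartite multigraph with edge set $E$, a label set $[R]$, and a set of allowed label pairs for each edge. Its *value* is the largest fraction of edges that receive an allowed pair under a labeling of the vertices. The problem originates in [5], and we use the following form of its hardness.

**Theorem 5.1 (Dinur and Steurer [13]).** For every constant $c'>0$, given a label cover instance of size $\nu$ with $R\le\nu$, it is NP-hard to decide whether its value is 1 or at most $(\log\nu)^{-c'}$.

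We first make all vertices equally important. The *expanded graph* has one copy of $E$ as its left side and another as its right side, so it has $k=2|E|$ vertices. Its edges are the triples $f=(e_1,e_2,e)\in E^3$ in which $e_1$ shares its left endpoint with $e$, and $e_2$ shares its right endpoint with $e$. The edge $f$ joins the left vertex $e_1$ to the right vertex $e_2$, and it has the allowed pairs of $e$. A labeling that satisfies all original edges induces one that satisfies all expanded edges.

Suppose that each expanded vertex receives a list of labels, and let $g\geq1$ be an integer. An expanded edge is *bad* if its two lists have at most $4g$ labels in total and contain no allowed pair.

**Lemma 5.2.** If the lists have at most $gk$ labels in total and no edge is bad, then the label cover instance has value at least $1/(8g^2)$.

*Proof.* Let each original vertex independently choose a uniformly random incident edge. It then takes a uniformly random label from the list of the corresponding expanded vertex on its side, or any label if that list is empty.

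Draw $e$ uniformly from $E$, and let $e_1,e_2$ be the edges chosen by its endpoints. Each of $e_1,e_2$ is uniform on $E$. Their two lists thus have expected total size at most $gk/|E|=2g$. With probability at least $1/2$, the total size is at most $4g$. The lists then contain an allowed pair, and this pair is chosen with probability at least $1/(2g)^2$. ∎

Encode triples by strings of length $b=3\lceil\log|E|\rceil$. For a 0–1 string $f$, define the affine function
$$\operatorname{dist}(x,f)=\sum_{j:f_j=0}x_j+\sum_{j:f_j=1}(1-x_j).$$

**Definition 5.3 (The instance family).** Fix an integer $h\ge1$, and put $m=4h$ and $B=2(R+1)^{2m}$. Give each label $i$ a set $Z_i\subseteq[m]$, called its *key*.

The binary variables are an address $x\in\{0,1\}^b$, followed by $y\in\{0,1\}^m$. The continuous variables are $\theta$, a vector $u\in\mathbb R^m$, and the coefficients of two univariate polynomials $p,q$ of degree at most $2m$. Write $u(Z)=\sum_{j\in Z}u_j$. We maximize $\theta$ subject to the following constraints.

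1. $0\le u_j\le\min(y_j,1-y_j)$ for all $j$, and $0\le\theta\le u([m])$.
2. Every coefficient of $p$ and $q$ lies in $[-B\theta,B\theta]$.
3. $\theta\le\operatorname{dist}(x,f)$ for every string $f$ that is not an expanded edge.
4. For every expanded edge $f$ and each of its allowed pairs $(i,j)$,
$$\theta\le p(i)+q(j)+\operatorname{dist}(x,f)+u(Z_i)+u(Z_j).$$

Let $x^1,x^2$ be the first two thirds of the address. For each left vertex $v$, right vertex $v'$ and label $i$, the pool contains
$$p(i)\le B\bigl(\operatorname{dist}(x^1,v)+u(Z_i)\bigr),\qquad q(i)\le B\bigl(\operatorname{dist}(x^2,v')+u(Z_i)\bigr).$$

All these constraints are linear, and $n=b+6m+3$. Every feasible solution has $u=0$, hence $\theta=0$ and $p=q=0$. So the pool consists of valid cuts. The zero vector is feasible, and $\mathrm{OPT}=0$. Each cut corresponds to a vertex and a label, so a subset of the pool is the same as an assignment of lists.

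**Lemma 5.4.** The instance has the following properties.

1. Suppose that the label cover value is 1, and let $K$ be the $k$ cuts of a satisfying labeling. Let $N$ fix the address to $f$. If $f$ is an edge with labels $i,j$, suppose that $N$ also fixes the $y$ variables indexed by $Z_i\cup Z_j$. Then $z(N;K)\le0$.
2. Let $\mathcal C$ be a subset of the pool with a bad edge $f$. Suppose that, for every $F\subseteq[m]$ with $|F|\le h$, each list of $f$ has at most $m$ labels whose key lies in $F$. Then $|\mathcal T^*(I;\mathcal C)|>2^h$.

*Proof.* (1) If $f$ is not an edge, constraint 3 gives $\theta\le0$. Otherwise $u(Z_i)=u(Z_j)=0$, and the cuts of the two endpoints give $p(i)\le0$ and $q(j)\le0$. Constraint 4 then gives $\theta\le0$.

(2) Consider a node $N$ that is consistent with $x=f$ and fixes a set $F$ of at most $h$ of the $y$ variables. Call a label *exposed* if its key lies in $F$. Let $A$ and $A'$ be the exposed labels in the left and right lists of $f$. Set $x=f$ and $\theta=1/2$. Set $y_j=u_j=1/2$ for $j\notin F$, and $u_j=0$ for $j\in F$. Finally, set
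$$p(X)=\prod_{i\in A}(X-i)^2,\qquad q(X)=\prod_{j\in A'}(X-j)^2.$$

These polynomials have degree at most $2m$. Their coefficients have absolute value at most $B/2$, and their values on $[R]$ are integers in $[0,B/2]$. Constraints 1–3 hold, and so does constraint 4 for every edge other than $f$.

Let $(i,j)$ be an allowed pair of $f$. If either label is not exposed, then $u(Z_i)+u(Z_j)\ge1/2$. If both are exposed, then $i\notin A$ or $j\notin A'$, because $f$ is bad. In that case $p(i)+q(j)\ge1$. So constraint 4 holds for $f$ too.

A cut of $\mathcal C$ has right-hand side at least $B/2$ unless it belongs to an endpoint of $f$ and its label is exposed. In that remaining case its left-hand side is zero. Hence $z(N;\mathcal C)\ge1/2$.

Every leaf consistent with $x=f$ must therefore fix more than $h$ of the $y$ variables. These leaves cover all $2^m$ assignments to $y$, so there are at least $2^{h+1}$ of them. ∎

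#### 5.2.2 Proofs of Theorems 4.1 and 4.2

Both proofs use the same test. Take $g=\lceil(\log\nu)^c\rceil$ for an integer constant $c$ chosen below, and apply Theorem 5.1 with $c'=2c+1$. We may assume that $\nu$ is large. Build the instance of Definition 5.3, and run the selector for ten times its expected time bound. Accept if it returns at most $gk$ cuts and these leave no bad edge.

If the label cover value is at most $(\log\nu)^{-c'}$, it is below $1/(8g^2)$. By Lemma 5.2, the test then never accepts. It remains to choose the parameters so that value 1 leads to acceptance with probability at least $1/2$. In both choices, $L$ and $S$ are polynomial in $\nu$, so this gives $\mathrm{NP}=\mathrm{RP}$.

*Theorem 4.1.* Choose $c>\max(1,C/\varepsilon)$, let $h=g$, and let all keys be empty. The plan branches on the address first. By Lemma 5.4(1), the promise holds with $S=2^{b+1}$.

Since $n=O(g)$, the overhead is $O(g^{1-\varepsilon}(\log\nu)^C)\le g$. The lists of a bad edge have at most $4g=m$ labels. By Lemma 5.4(2), a bad edge would force $|\mathcal T^*(I;\mathcal C)|>2^g>S^C$. So the test accepts whenever the selector succeeds in time, which happens with probability at least $2/3-1/10$.

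*Theorem 4.2.* Choose $c>3C$, and let $h=\lceil\log^2\nu\rceil$ and $\ell=\lceil\log R\rceil+1$. Form each key from $\ell$ independent uniform draws from $[m]$.

A fixed set $F$ with $|F|\le h=m/4$ contains a given key with probability at most $4^{-\ell}\le1/(4R)$. It therefore contains the keys of $m$ or more labels with probability at most $R^m(4R)^{-m}=4^{-m}$. By a union bound, with probability at least $1-2^{-m}$, every such $F$ contains the keys of fewer than $m$ labels. Assume that this holds.

Consider the plan that branches on the address and then on the keys of the two labels in a satisfying labeling. By Lemma 5.4(1), the promise for $|\mathcal T^*|$ holds with $S=2^{b+2\ell+1}$.

Now $n=O(\log^2\nu)$, so the overhead is $O((\log\nu)^{3C})\le g$. By Lemma 5.4(2), a bad edge would force $|\mathcal T^*(I;\mathcal C)|>2^h>S^C$. The test accepts with probability at least $2/3-1/10-2^{-m}>1/2$. ∎

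#### 5.2.3 Proof of Theorem 4.3

Take a 3-CNF formula with $k$ variables, and let $m$ be the total number of its variables and clauses.

The MILP has binary variables $x_1,\dots,x_{3m}$, $y_1,\dots,y_m$ and $v_1,v_2$. Each binary variable $\xi$ has a continuous companion $\bar\xi$ with
$$0\le\bar\xi\le2\min(\xi,1-\xi).$$
There are further continuous variables $\theta\ge0$, $p_\ell$ for each literal $\ell$, and $q_Q$ for each clause $Q$. We maximize $\kappa\theta$, for a fixed integer $\kappa>\eta$, subject to
$$0\le p_\ell\le\theta,\qquad 0\le q_Q\le p_\ell\quad(\ell\in Q),$$
$$\theta\le\sum_j\bar x_j,\qquad\theta\le3m(\bar v_1+\bar v_2),\qquad\theta\le3m-2+2\bar v_1+\sum_Qq_Q,$$
$$\theta\le3\sum_j\bar y_j+p_\ell+p_{\neg\ell}\quad\text{for every literal }\ell.$$
The pool consists of the inequalities $p_\ell\le0$. Every feasible solution has $\theta=0$, so these are valid and $\mathrm{OPT}=0$. Also, $n\le10m+5\le15m$.

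Identify a subset $\mathcal C$ of the pool with a set of literals. It is *conflicting* if it contains a literal and its negation, and *covering* if it meets every clause. At a node $N$, let $n_x,n_y,n_v$ count the unfixed variables of the three groups. Let $\chi=1$ if $v_1$ is unfixed, and $\chi=0$ otherwise. Then $z(N;\mathcal C)/\kappa$ is the minimum of
$$n_x,\qquad3m\,n_v,\qquad3n_y\ \text{ (if $\mathcal C$ is conflicting)},\qquad3m-2+2\chi\ \text{ (if $\mathcal C$ is covering)}.$$
Each term is an upper bound by the constraints. To attain the minimum, set every unfixed binary variable to $1/2$ and its companion to 1. Set $p_\ell=\theta$ for $\ell\notin\mathcal C$ and $q_Q=\theta$ for every clause disjoint from $\mathcal C$, and set the other $p$ and $q$ variables to zero.

Branching on a variable lowers this minimum by the same integer in both children. Call this integer its *gain*. A variable with positive gain is fractional in every optimal solution. Since $\kappa>\eta$, the strong branching score is strictly increasing in the gain. There are three cases.

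*$\mathcal C$ is conflicting.* At a node that fixes only $y$ variables, and not all of them, the value is positive and every unfixed $y$ variable has gain 3. Every other variable has gain at most 2. Strong branching builds a complete tree of depth $m$.

*$\mathcal C$ is neither conflicting nor covering.* At a node that fixes only $x$ variables, and not all of them, the value is positive and every unfixed $x$ variable has gain 1. Every other variable has gain 0. Strong branching builds a complete tree of depth $3m$.

*$\mathcal C$ is covering and not conflicting.* At the root, $v_1$ has gain 2 and all other gains are at most 1. In both children, $v_2$ has gain $3m-2$ and all other gains are 0. The four grandchildren have value 0, so the tree has 7 nodes.

A set of the third kind exists exactly when the formula is satisfiable, and it has at most $k$ elements. Every other set gives more than $2^m\ge2^{n/15}$ nodes. This proves the first statement. A selector that achieves fewer than $2^{n/15}$ nodes must return a set of the third kind, and hence a satisfying assignment. This proves the second statement. ∎

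## 6 Conclusion and Discussion

We have identified conditions under which local supervision controls tree size in cut selection, and they place no structural restriction on the instance. The labels must be collected throughout the tree, the branching must not react to the selected cuts, and the selector must be allowed more cuts than its competitor. For explicit pools, an overhead linear in the dimension, up to logarithmic factors, is sufficient. Unless $\mathrm{NP}=\mathrm{RP}$, its exponent cannot be improved, and no such guarantee holds for optimal or strong branching.

These results suggest a way to train cut selectors. One freezes the branching policy, labels cuts by their violations at points from the resulting trees, and adds each new policy to the previous ones. Under this arrangement a wrong cut costs budget but never enlarges the tree, which is why errors do not compound.

Our bounds are worst case statements about node counts. They do not account for the slower LPs caused by additional cuts, and we have not tested the rules experimentally. Two questions remain open. The hard instances of Theorem 4.1 have many more constraints than variables, so a smaller overhead may be possible when the whole input has size polynomial in $n$. It would also be useful to identify infinite families of cuts for which the classification problem of Definition 3.4 can be approximated efficiently.
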